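# Superlinear Convergence of a Safeguarded Schubert's Method under Acyclic Errors in the Sparsity Pattern

Claude

*Autonomous unpublished manuscript*

Schubert's update never changes the entries outside its sparsity pattern. If the pattern omits nonzeros of the Jacobian, or the initial matrix does not respect it, these entries can stay wrong forever. We show that superlinear convergence can survive such errors. We describe the error by a row operation $I+T$ that takes the Jacobian into the set of matrices available to the method. With a threshold on the denominators, bounds on the entries, and a nonmonotone line search, the method converges globally if the level set is bounded, the Jacobian is nonsingular on it, and $T$ is small. If, in addition, $T$ can be chosen at the solution to be strictly triangular in some ordering of the equations, the convergence is R-superlinear. The method uses neither $T$ nor the ordering. For Lipschitz Jacobians we obtain explicit rates. Exact examples show that neither condition on $T$ can be dropped.

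## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. A quasi-Newton method for the system

$$F(x)=0 \tag{1}$$

computes

$$B_kd_k=-F(x_k),\qquad s_k=\alpha_kd_k,\qquad x_{k+1}=x_k+s_k, \tag{2}$$

where $0<\alpha_k\le1$. Put $y_k=F(x_{k+1})-F(x_k)$. The sparse update of Schubert [1] and Broyden [2] is

$$B_{k+1}=B_k+\sum_{i:\,S_is_k\ne0}\frac{e_i^T(y_k-B_ks_k)}{\|S_is_k\|^2}\,e_i(S_is_k)^T, \tag{3}$$

where $S_i$ projects onto the coordinates that the pattern allows in row $i$. Marwil [3] proved its local Q-superlinear convergence. Cao [4] obtained global and superlinear convergence with the line search of Li and Fukushima [5]. More recently, explicit superlinear rates were proved for Broyden's method [6] and for quasi-Newton methods based on online learning, which can exploit sparsity [7]. In these results the Jacobian has the structure imposed on $B_k$.

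The algorithm of [4] accepts any nonsingular $B_0$, although its analysis tacitly takes $B_0$ in the pattern. One of its test problems, the extended Rosenbrock function, is started from $B_0=I$, while half of the diagonal entries of the Jacobian vanish identically. With the exact pattern, (3) can never remove these false entries. This suggests a question: *can Schubert's method converge superlinearly when some entries of its matrices are permanently wrong?*

Two earlier lines of work come close. The theory of Dennis and Walker [8] lets the Jacobian lie outside the affine set containing the $B_k$. It requires the right side of the secant equation to be asymptotically consistent with a matrix in that set, which $y_k$ need not be here. Dennis and Marwil [9] freeze the lower factor of an LU factorization and apply the sparse update to the upper factor. This amounts to using a wrong triangular pattern, and their convergence theory relies on restarts. Johnson and Austria [10] avoid restarts by updating both factors; see also [11].

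We answer the question affirmatively for a safeguarded form of (3), when the pattern is *correct after elimination*. This means that the equations can be ordered so that each row of the Jacobian acquires the prescribed fixed entries after multiples of earlier rows are added to it. If the multipliers are small, the bounds on the entries are wide enough, and the Jacobian is nonsingular on a bounded level set, the method converges globally and R-superlinearly (Theorems 8 and 11). It performs no such elimination and is never restarted. For example, after a suitable scaling of the equations, upper triangular matrices suffice for every strongly monotone system with a bounded Jacobian, even a dense one.

The mechanism is as follows. The correct rows make their own residuals negligible. The steps then lie nearly in the null space of these rows, and on that space further rows are correct. A related confinement of the steps, by exactly known affine equations, was used by Mannel [12]. Here the confinement can be lost after every large drop of the residual. The proof balances this loss against the progress made by the drop.

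Section 2 describes the pattern errors and the update. Section 3 contains the algorithm and its convergence theory. Section 4 gives applications and counterexamples, and Section 5 closes with remarks.

## 2. Schubert's Update

We use the following notation. Norms are Euclidean or spectral unless stated otherwise.

1. The pattern consists of sets $J_1,\dots,J_n\subseteq\{1,\dots,n\}$. The space $Z_i$ consists of the vectors supported in $J_i$, and $S_i$ is the orthogonal projection onto it.
2. $Z=\{B: B^Te_i\in Z_i\text{ for all }i\}$. We assume neither $F'(x)\in Z$ nor $B_0\in Z$.
3. For $R>0$, we put $\mathcal B=\{B\in B_0+Z: |(B-B_0)_{ij}|\le R\text{ for all }i,j\}$. The entrywise projection onto this box is $\Pi$.
4. $F_k=F(x_k)$, $f_k=\|F_k\|$, and $r_k=B_ks_k-y_k$.

By (2),

$$y_k=-\alpha_kF_k-r_k,\qquad F_{k+1}=(1-\alpha_k)F_k-r_k. \tag{4}$$

A run that reaches a solution needs no analysis, so we assume $F_k\neq0$ for all $k$. Then $s_k\ne0$.

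**Definition 1.** A matrix $T$ is a *correction* of $A$ if $(I+T)A\in B_0+Z$. It is *admissible* if $(I+T)A\in\mathcal B$. It is *acyclic of depth $m$* if there are index sets

$$\emptyset=I_0\subset I_1\subset\dots\subset I_m=\{1,\dots,n\}$$

such that $i\in I_l$ and $T_{ij}\ne0$ imply $j\in I_{l-1}$.

Thus $T$ is acyclic exactly when it is strictly triangular in some ordering, and one can take $m\le n$. Writing $P_l$ for the coordinate projection associated with $I_l$, we have

$$P_lT=P_lTP_{l-1},\qquad l=1,\dots,m. \tag{5}$$

The classical situation is $T=0$ and $m=1$. The next lemma supplies other cases.

**Lemma 2.** *Given $A$ and nested sets as above, suppose that each $i\in I_l\setminus I_{l-1}$, $1\le l\le m$, is of one of the following types:*

*(a) $(A-B_0)^Te_i\in Z_i$;*

*(b) $S_iv=0$ and $P_{l-1}Av=0$ imply $v=0$.*

*Then $A$ has an acyclic correction of depth $m$ whose rows of type (a) vanish.*

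*Proof.* For type (b), the space $Z_i$ and the vectors $A^Te_j$, $j\in I_{l-1}$, span $\mathbb R^n$. Hence there are numbers $T_{ij}$ with
$$(A-B_0)^Te_i+\sum_{j\in I_{l-1}}T_{ij}A^Te_j\in Z_i.$$
For type (a), take $T_{ij}=0$. □

Fix $\tau\in(0,1]$ and $\underline\theta\in(0,1)$. The safeguarded update is

$$\begin{aligned}
\widehat B_k&=\Pi\left(B_k-\sum_{i=1}^n\frac{e_i^Tr_k}{\max\{\|S_is_k\|,\tau\|s_k\|\}^2}\,e_i(S_is_k)^T\right),\\
B_{k+1}&=B_k+\operatorname{diag}(\theta_k^1,\dots,\theta_k^n)(\widehat B_k-B_k),
\end{aligned} \tag{6}$$

where $\theta_k^i\in[\underline\theta,1]$ unless stated otherwise. All $B_k$ lie in $\mathcal B$. When the threshold and the projection are inactive, (6) is the relaxed update of [3, 4]. A test on $\|S_is_k\|/\|s_k\|$ occurs in [9], and updates with bounded entries are studied in [13].

If $B_k$ is nonsingular, the polynomial $\det(B_k+\theta(\widehat B_k-B_k))$ is nonzero at $\theta=0$. The parameters can therefore be chosen to make $B_{k+1}$ nonsingular.

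The following estimate is a row-wise form of the loss bounds for gradient descent in online linear regression [14]. Put

$$\kappa=\frac1{\tau\sqrt{\underline\theta}},\qquad C_0=\frac{2nR}{\sqrt{\underline\theta}}.$$

**Lemma 3.** *Let $B_k$ be updated by (6). For every $U\in\mathcal B$, every coordinate projection $P$, and every finite interval $\mathcal K$ of indices,*

$$\left(\sum_{k\in\mathcal K}\frac{\|Pr_k\|^2}{\|s_k\|^2}\right)^{1/2}\le C_0+(1+\kappa)\left(\sum_{k\in\mathcal K}\frac{\|P(Us_k-y_k)\|^2}{\|s_k\|^2}\right)^{1/2}. \tag{7}$$

*Proof.* Fix a row $i$ and write

$$g_k=(B_k-U)^Te_i\in Z_i,\qquad p_k=g_k^Ts_k,\qquad \nu_k=e_i^T(Us_k-y_k). \tag{8}$$

Then $e_i^Tr_k=p_k+\nu_k$ and $p_k=g_k^TS_is_k$. With $h=\max\{\|S_is_k\|,\tau\|s_k\|\}$,

$$\left\|g_k-\frac{p_k+\nu_k}{h^2}S_is_k\right\|^2\le\|g_k\|^2+\frac{\nu_k^2-p_k^2}{h^2}. \tag{9}$$

The projection does not increase the distance from any row to the corresponding row of $U$. Convexity of the squared norm and $\tau\|s_k\|\le h\le\|s_k\|$ now give, for any $\theta_k^i\in[0,1]$,

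$$\theta_k^i\frac{p_k^2}{\|s_k\|^2}\le\|g_k\|^2-\|g_{k+1}\|^2+\theta_k^i\frac{\nu_k^2}{\tau^2\|s_k\|^2}. \tag{10}$$

Sum over $k\in\mathcal K$ and over the rows selected by $P$. The telescoping terms contribute at most $(2nR)^2$. Use $\underline\theta\le\theta_k^i\le1$, take square roots, and apply the triangle inequality to $p_k+\nu_k$. This gives (7). □

## 3. The Algorithm

We combine (6) with the step length rule of [4, 5].

**Algorithm 4.**

*Step 0.* Choose $x_0$, a nonsingular $B_0$, the parameters $R,\tau,\underline\theta$, constants $\rho,\beta\in(0,1)$ and $\sigma_1,\sigma_2>0$, and positive numbers $\varepsilon_k$ with $\sum_k\varepsilon_k\le\varepsilon<\infty$. Set $k=0$.

*Step 1.* If $F_k=0$, stop. Otherwise solve $B_kd_k=-F_k$.

*Step 2.* If $\|F(x_k+d_k)\|\le\rho f_k-\sigma_2\|d_k\|^2$, take $\alpha_k=1$. Otherwise let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ satisfying

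$$\|F(x_k+\alpha d_k)\|\le(1+\varepsilon_k)f_k-\sigma_1\|\alpha d_k\|^2. \tag{11}$$

*Step 3.* Set $x_{k+1}=x_k+\alpha_kd_k$ and compute a nonsingular $B_{k+1}$ by (6). Increase $k$ by one and return to Step 1.

The line search is finite because $\varepsilon_kf_k>0$. The next lemma, taken from [4, 5], does not depend on the update.

**Lemma 5.** *The iterates lie in $\Omega=\{x:\|F(x)\|\le e^\varepsilon f_0\}$, and $\sum_k\|s_k\|^2<\infty$.*

*Proof.* Either test gives $f_{k+1}\le(1+\varepsilon_k)f_k-\min\{\sigma_1,\sigma_2\}\|s_k\|^2$. Hence $f_k\le e^\varepsilon f_0$, and summation proves the second claim. □

**Assumption 6.**

(i) The set $\Omega$ is bounded.

(ii) The matrix $F'(x)$ is nonsingular for every $x\in\Omega$.

(iii) For every $x\in\Omega$, the matrix $F'(x)$ has an admissible correction $T(x)$ with $(1+\kappa)\|T(x)\|<1/2$.

No continuity of $T(x)$ is required. If the pattern is correct, $B_0\in Z$, and $R$ is large, then (iii) follows from (i) with $T=0$.

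We first show that inexact Newton directions occur at bounded intervals.

**Lemma 7.** *Let Assumption 6 hold, let $\bar x\in\Omega$, and put $A=F'(\bar x)$. There are a ball $V$ centered at $\bar x$, an integer $N$, and $\zeta<1$ with the following property. Whenever $x_j,\dots,x_{j+N}\in V$, some $k\in[j,j+N)$ satisfies*

$$\|F_k+Ad_k\|\le\zeta f_k. \tag{12}$$

*Proof.* Put $T=T(\bar x)$, $U=(I+T)A$, and $\mu=\|A^{-1}\|$. Choose $\eta<1/2$ and $a>0$ such that

$$c=\eta-a-(1+\kappa)(\|T\|+a)>0.$$

Choose $V$ so that $\|F'(x)-A\|\le a/\mu$ on $V$. For steps within $V$,

$$\|y_k-As_k\|\le a\|As_k\|,\qquad \|Us_k-y_k\|\le(\|T\|+a)\|As_k\|.$$

Suppose that $\|(B_k-A)s_k\|>\eta\|As_k\|$ for all $k\in[j,j+N)$. Then $\|r_k\|\ge(\eta-a)\|As_k\|$, and (7) with $P=I$ gives

$$C_0\ge c\left(\sum_{k=j}^{j+N-1}\frac{\|As_k\|^2}{\|s_k\|^2}\right)^{1/2}\ge\frac{c\sqrt N}{\mu}.$$

This is impossible if $N>(\mu C_0/c)^2$. Some $k$ therefore satisfies $\|F_k+Ad_k\|\le\eta\|Ad_k\|$. Since $\|Ad_k\|\le f_k+\|F_k+Ad_k\|$, we obtain (12) with $\zeta=\eta/(1-\eta)<1$. □

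**Theorem 8.** *Under Assumption 6, the iterates of Algorithm 4 converge to a solution $x^*$ of (1).*

*Proof.* Suppose that an accumulation point $\bar x$ has $F(\bar x)\ne0$. Since $s_k\to0$, Lemma 7 provides a subsequence along which $x_k\to\bar x$ and (12) holds. Its directions are bounded, so we may assume $d_k\to\bar d$. Then

$$\|F(\bar x)+F'(\bar x)\bar d\|\le\zeta\|F(\bar x)\|.$$

Thus $\bar d\ne0$ and $\|F(\bar x+t\bar d)\|\le(1-(1-\zeta)t)\|F(\bar x)\|+o(t)$ as $t\downarrow0$. Some fixed power $t$ of $\beta$ consequently satisfies

$$\|F(\bar x+t\bar d)\|<\|F(\bar x)\|-\sigma_1\|t\bar d\|^2.$$

By continuity, (11) holds with $\alpha=t$ for all large $k$ in the subsequence. Hence $\alpha_k\ge t$ there, which contradicts $s_k\to0$.

All accumulation points are therefore solutions. By (i) and (ii), $\Omega$ contains only finitely many solutions. Since $s_k\to0$, the whole sequence converges to one of them. □

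From now on, $A=F'(x^*)$, $\mu=\|A^{-1}\|$, and

$$\omega_k=\max_{0\le t\le1}\|F'(x_k+ts_k)-A\|.$$

Thus $\|y_k-As_k\|\le\omega_k\|s_k\|$, and $\omega_k\to0$ when $x_k\to x^*$.

**Lemma 9.** *Under Assumption 6 there is an integer $N$ such that, from some index on, any $N$ consecutive steps of Algorithm 4 include a unit step, and $\alpha_k<1$ implies $\|r_k\|\ge\|s_k\|/(4\mu)$.*

*Proof.* Fix any $\zeta<1$. If (12) holds, then $\|d_k\|\le2\mu f_k$, and for large $k$,

$$\|F(x_k+d_k)\|\le(\zeta+o(1))f_k\le f_k-\sigma_1\|d_k\|^2.$$

Hence $\alpha_k=1$. The first claim follows from Lemma 7 at $x^*$.

Next, $\|(B_k-A)s_k\|\le\|As_k\|/3$ implies (12) with $\zeta=1/2$. So for large $k$, a step with $\alpha_k<1$ satisfies $\|r_k\|\ge(1/(3\mu)-\omega_k)\|s_k\|$. □

The main step is the next lemma. For projections $P_l$ as in Definition 1, set

$$\delta_{k,l}=\frac{\|P_lr_k\|}{\|s_k\|},\qquad \xi_{k,l}=\frac{\|P_ly_k\|}{\|s_k\|},\qquad q_k=\frac{f_{k+1}}{f_k}.$$

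Note that $\xi_{k,0}=0$. Define the iterated logarithms by $\ell_0(k)=k$ and $\ell_{j+1}(k)=\log\ell_j(k)$. The letter $C$ denotes constants that may depend on the problem and the run, but not on the indices $k,K$ or on the parameter $H$ below.

**Lemma 10.** *Let a sequence of the form (2) converge to a solution $x^*$ with $A$ nonsingular. Suppose that*

*(a) $\{B_k\}$ and $\{q_k\}$ are bounded;*

*(b) the conclusions of Lemma 9 hold;*

*(c) for all $K\ge1$ and $l=1,\dots,m$,*

$$\sum_{k<K}\delta_{k,l}^2\le C\left(1+\sum_{k<K}(\xi_{k,l-1}^2+\omega_k^2)\right). \tag{13}$$

*Then the convergence is R-superlinear:*

$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=0. \tag{14}$$

*If $F'$ is Lipschitz near $x^*$, then for all large $k$,*

$$\|x_k-x^*\|\le\left(C\,\frac{\ell_m(k)}{\ell_{m-1}(k)}\right)^{k/2}. \tag{15}$$

*Proof.* Since $\|x_k-x^*\|\le Cf_k$ for large $k$, it suffices to estimate $f_k$. For a given $K$, put

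$$D_l=\frac1K\sum_{k<K}\delta_{k,l}^2,\qquad w=\frac1K\Big(1+\sum_{k<K}\omega_k^2\Big),\qquad \Lambda=\max\Big\{1,\frac1K\log\frac{f_0}{f_K}\Big\}.$$

Then $w\to0$ as $K\to\infty$. In the averages below, the finitely many initial indices are absorbed in $Cw$.

By (a) and the nonsingularity of $A$, for large $k$,

$$\alpha_kf_k\le C\|s_k\|,\qquad \|s_k\|\le2\mu\|y_k\|\le Cf_k. \tag{16}$$

If $\alpha_k=1$, then (4) and (16) give $q_k\le C\delta_{k,m}$. If $\alpha_k<1$, the same bound follows from (a) and (b). The arithmetic–geometric mean inequality yields

$$(f_K/f_0)^{2/K}\le\frac1K\sum_{k<K}q_k^2\le C(w+D_m). \tag{17}$$

Next we count the large drops of the residual. Let $H>1$. The numbers $\log(1/q_j)$ are bounded below, and their sum over $j<K$ is at most $K\Lambda$. Hence at most $CK\Lambda/\log H$ indices $j<K$ satisfy $q_j<H^{-1/N}$. Call $k<K$ *exceptional* if $[k-N,k)$ contains such an index. There are at most $CK\Lambda/\log H$ exceptional indices. For them we use only $\xi_{k,l}\le\|A\|+\omega_k\le C$.

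Let $k$ be large and not exceptional. Then $f_j\le Hf_k$ for $k-N\le j<k$. One of these $j$ has $\alpha_j=1$. Iterating the second identity in (4) from that index and using (16), we get

$$\|P_lF_k\|\le\sum_{j=k-N}^{k-1}\|P_lr_j\|\le CHf_k\sum_{j=k-N}^{k-1}\delta_{j,l}.$$

The first identity in (4) and the first bound in (16) now give

$$\xi_{k,l}\le\delta_{k,l}+CH\sum_{j=k-N}^{k-1}\delta_{j,l}.$$

Squaring, summing, and applying (13), we obtain for every $H>1$

$$D_1\le Cw,\qquad D_{l+1}\le C\left(w+H^2D_l+\frac{\Lambda}{\log H}\right)\quad(1\le l<m). \tag{18}$$

Suppose that $\Lambda$ stays bounded along a sequence $K\to\infty$. Along it, $D_1\to0$. If $D_l\to0$, then (18) gives $\limsup D_{l+1}\le C/\log H$ for every $H>1$, so $D_{l+1}\to0$. Thus $D_m\to0$, and (17) forces $\Lambda\to\infty$, a contradiction. This proves (14).

Now let $F'$ be Lipschitz near $x^*$. By (14), $\sum_k\omega_k^2<\infty$, so $w\le C/K$. Take $K$ large and write $\ell_j=\ell_j(K)$. If $\Lambda>\ell_m$, then $(f_K/f_0)^{1/K}<1/\ell_{m-1}$, which implies (15). Otherwise we claim that

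$$D_l\le C\ell_m/\ell_{l-1},\qquad l=1,\dots,m.$$

This holds for $l=1$. If it holds for some $l<m$, then (18) with $H=\ell_{l-1}^{1/4}$ gives

$$D_{l+1}\le C\left(\frac1K+\frac{\ell_m}{\sqrt{\ell_{l-1}}}+\frac{\ell_m}{\ell_l}\right)\le C\frac{\ell_m}{\ell_l}.$$

The claim for $l=m$ and (17) prove (15). □

**Theorem 11.** *Let Assumption 6 hold, and let $x^*$ be the limit of the iterates of Algorithm 4. If $F'(x^*)$ has an admissible acyclic correction of depth $m$, then the convergence is R-superlinear. If $F'$ is also Lipschitz near $x^*$, then (15) holds.*

*Proof.* Let $T$ be the acyclic correction and put $U=(I+T)A$. We have

$$Us_k-y_k=Ty_k+(I+T)(As_k-y_k).$$

By (5),

$$\|P_l(Us_k-y_k)\|\le C(\xi_{k,l-1}+\omega_k)\|s_k\|. \tag{19}$$

Lemma 3 with $P=P_l$ gives (13). Condition (a) of Lemma 10 holds because $B_k\in\mathcal B$ and $q_k\le1+\varepsilon$. Condition (b) is Lemma 9. □

We finish this section with two results for unit steps, neither of which needs $T$ to be small. The first concerns the update (3) without safeguards.

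**Theorem 12.** *Let $x_k,B_k$ be generated by (2) and (3) with $\alpha_k=1$. Suppose that $x_k$ converges to a solution $x^*$ with $A=F'(x^*)$ nonsingular, and that $\{B_k\}$ and $\{q_k\}$ are bounded. Let the hypothesis of Lemma 2 hold, with $(F'(x)-B_0)^Te_i\in Z_i$ for all $x$ near $x^*$ for the rows of type (a). Then (14) holds, and so does (15) if $F'$ is Lipschitz near $x^*$.*

*Proof.* Only (13) needs to be checked. Take $T$ from Lemma 2, put $U=(I+T)A$, and use the notation (8) for a row $i\in I_l\setminus I_{l-1}$. We claim that, for large $k$,

$$\frac{p_k^2}{\|s_k\|^2}\le\|g_k\|^2-\|g_{k+1}\|^2+C(\xi_{k,l-1}+\omega_k)^2. \tag{20}$$

This is clear if $S_is_k=0$. Otherwise (9) applies with $h=\|S_is_k\|$.

For type (a), we have $(A-F'(x))^Te_i\in Z_i$ near $x^*$. Hence $|\nu_k|\le\omega_k\|S_is_k\|$, and (20) follows.

For type (b), there is $c>0$ with $\|S_iv\|+\|P_{l-1}Av\|\ge2c\|v\|$ for all $v$. If $\|S_is_k\|\ge c\|s_k\|$, then (9) and (19) give (20). If not, then $\xi_{k,l-1}+\omega_k\ge c$, and (20) holds for large $C$ because $\{g_k\}$ is bounded.

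Finally, sum (20) over $k$ and over the rows of the first $l$ levels. Since $e_i^Tr_k=p_k+\nu_k$ and $\xi_{k,l}$ is nondecreasing in $l$, this and (19) give (13). □

The second result is local. It also shows that a suitable relaxation factor replaces the iterated logarithms by a power of $k$.

**Theorem 13.** *Let $F(x^*)=0$, let $A=F'(x^*)$ be nonsingular, and let $F'$ be Lipschitz near $x^*$. Let $T$ be acyclic of depth $m$. There is $R_0>0$ with the following property. Suppose that $R\le R_0$, $\|x_0-x^*\|\le R_0$, and $T$ is an admissible correction of $A$. Then (2) and (6), with $\alpha_k=1$ and any $\theta_k^i\in[0,1]$, are well defined, and $x_k\to x^*$. Moreover:*

*(i) If $\theta_k^i\in[\underline\theta,1]$, then (15) holds.*

*(ii) If $0<\gamma\le1/(2m)$ and*

$$\theta_k^i=(f_k/\Phi_k)^2,\qquad \Phi_0=f_0,\qquad \Phi_k=\max\{f_k,k^{-\gamma}\Phi_{k-1}\},$$

*then $\|x_k-x^*\|\le(Ck^{-\gamma})^k$ for $k\ge1$.*

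The value $\gamma=1/(2n)$ requires no knowledge of $T$ or its depth.

*Proof.* Put $U=(I+T)A$. The matrix $I-U^{-1}A$ is similar to $T(I+T)^{-1}$ and is therefore nilpotent. Choose a vector norm $|\cdot|$ in which its operator norm is at most $1/4$. For small $R_0$, every $B\in\mathcal B$ is close to $U$, is nonsingular, and satisfies

$$|x-B^{-1}F(x)-x^*|\le\tfrac34|x-x^*|$$

in a fixed neighborhood of $x^*$. Hence the iteration converges linearly, $\{q_k\}$ is bounded, $\sum_k\omega_k^2<\infty$, and $f_k/C\le\|s_k\|\le Cf_k$. Part (i) follows from (19) and Lemmas 3 and 10.

For (ii), put $G_l=\sum_{k<K}\|P_lr_k\|^2/\Phi_k^2$. The ratio $\theta_k^i/\|s_k\|^2$ lies between two positive constant multiples of $\Phi_k^{-2}$. Thus (10) and (19) give

$$G_l\le C\left(1+\sum_{k<K}\frac{\|P_{l-1}y_k\|^2}{\Phi_k^2}\right).$$

For $1\le k<K$, we have $y_k=r_{k-1}-r_k$ and $\Phi_{k-1}\le K^\gamma\Phi_k$. Therefore $G_1\le C$ and $G_{l+1}\le C(1+K^{2\gamma}G_l)$, so that $G_m\le CK^{2\gamma(m-1)}$.

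Since $f_{k+1}=\|r_k\|$, for $k<K$ we have

$$\frac{\Phi_{k+1}}{\Phi_k}\le(k+1)^{-\gamma}\left(1+K^\gamma\frac{\|r_k\|}{\Phi_k}\right).$$

Multiplying these bounds and using the Cauchy–Schwarz inequality and $\gamma m\le1/2$, we obtain

$$f_K\le\Phi_K\le f_0(K!)^{-\gamma}\exp\big(K^{\gamma+1/2}G_m^{1/2}\big)\le f_0(K!)^{-\gamma}e^{CK}.$$

The result follows from $K!\ge(K/e)^K$. □

## 4. Examples

All examples are worked out analytically. The first three apply the theory, and the last two test its hypotheses.

*Example 1 (extended Rosenbrock function).* In Problem 10 of [4], each block is $(10(v-u^2),\,1-u)$. With the exact pattern and $B_0=I$, the $(2,2)$ entry of each block stays equal to $1$, while its true value is $0$. However,

$$\begin{pmatrix}1&0\\ 1/10&1\end{pmatrix}\begin{pmatrix}-20u&10\\-1&0\end{pmatrix}=\begin{pmatrix}-20u&10\\-1-2u&1\end{pmatrix}.$$

So there is a constant acyclic correction of depth $2$ and norm $1/10$. The level sets are bounded, and each block of the Jacobian has determinant $10$. Take $\tau=\underline\theta=1/2$, so that $\kappa<4$. For every $x_0$ and all sufficiently large $R$, Theorem 11 gives, for large $k$,

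$$\|x_k-x^*\|\le\left(C\,\frac{\log\log k}{\log k}\right)^{k/2}.$$

*Example 2 (truncated rows).* Suppose that only the rows in a set $W$ have wrong fixed entries, and let $I_1$ be the complement of $W$. Condition (b) of Lemma 2 holds for $i\in W$ exactly when the submatrix of $A^{-1}$ with rows $J_i$ and columns $W$ has rank $|W|$. If this is so for all $i\in W$, there is a correction of depth $2$. In particular, a single dense row $i$ can be represented by one free entry $(i,j)$, provided $(A^{-1})_{ji}\ne0$.

*Example 3 (triangular matrices for dense systems).* Suppose that $v^TF'(x)v\ge c\|v\|^2$ and $\|F'(x)\|\le M$ for all $x,v$, where $c>0$. Take $J_i=\{i,\dots,n\}$ and $B_0=I$.

Every leading principal submatrix of $F'(x)$ has an inverse of norm at most $1/c$. Hence there is a strictly lower triangular $T(x)$, with rows of norm at most $M/c$, for which $(I+T(x))F'(x)$ is upper triangular.

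Let $D=\operatorname{diag}(1,t,\dots,t^{n-1})$ with $0<t<1$. The Jacobian of $DF$ has the acyclic correction $DT(x)D^{-1}$, of norm at most $t\sqrt n\,M/c$. The corrected Jacobians are uniformly bounded, and the level sets are bounded by strong monotonicity. Thus, for small $t$ and large $R$, Algorithm 4 applied to $DF$ converges R-superlinearly from every starting point. Each direction is found by one back substitution.

*Example 4 (a cycle of arbitrarily small errors).* Let $F(x)=x$ on $\mathbb R^2$, with the diagonal pattern. For small $\lambda>0$, let $t$ be either root of $t^2+2\lambda t-1=0$, and put

$$c=\frac{\lambda}{2(1+\lambda^2)},\qquad B(t)=I+c\begin{pmatrix}t&-1\\1&-1/t\end{pmatrix}.$$

Start from $B_0=B(t)$ and $x_0=a(1,-t)^T$ with $a\neq0$. For $x_1=a\lambda(t,1)^T$ we have

$$s_0=a\frac{1+t^2}{2t}\begin{pmatrix}-t\\1\end{pmatrix},\qquad (B(t)-I)s_0=ac\frac{(1+t^2)^2}{2t^2}\begin{pmatrix}t\\1\end{pmatrix}=-x_1,$$

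because $(1+t^2)^2=4t^2(1+\lambda^2)$. Hence $B_0s_0=-x_0$, so $x_1$ results from the unit step.

Let $t'=-1/t$ be the other root. The only matrix in $B_0+Z$ that satisfies the secant equation is $B(t')$, and $x_1=a\lambda t(1,-t')^T$. The calculation repeats, and (3) produces

$$\|x_{k+1}\|=\lambda\|x_k\|\qquad\text{for all }k.$$

Let $\tau<1/\sqrt2$. For small $\lambda$ and $|a|$, the safeguards are inactive, $\theta_k^i=1$ is allowed, and every unit step is accepted. Assumption 6 holds with $T=B_0-I$, yet the convergence is only linear. Every correction has $T_{12}T_{21}=-c^2\ne0$, so acyclicity cannot be dropped from Theorem 11. The same run shows that the superlinear result in [4] needs its tacit assumption $B_0\in Z$.

*Example 5 (a large acyclic error).* Again let $F(x)=x$ on $\mathbb R^2$, with the diagonal pattern. Put $M=\sqrt2e^\varepsilon$ and take

$$x_0=\begin{pmatrix}1\\1\end{pmatrix},\qquad B_0=\begin{pmatrix}1&0\\c&1\end{pmatrix},\qquad c\ge4M(1+R).$$

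The correction $B_0-I$ is admissible and acyclic. Algorithm 4 changes only the $(2,2)$ entry $b$. Write $x_k=(u,v)^T$, so that $v\le M$ by Lemma 5. We show by induction that $u\ge1/2$, $v\ge1$, and $1\le b\le1+R$.

Under these conditions, the direction is $(-u,(cu-v)/b)^T$ and $cu-v\ge cu/2$. The step therefore satisfies $0<-\Delta u\le\Delta v/(2M)$. Summing over the steps taken so far shows that $u$ has decreased by less than $1/2$. The unprojected update of $b$ is a convex combination of $b$ and $1-c\Delta u/\Delta v>1$, so the bounds on $b$ persist.

Thus $v\ge1$ forever, and the iterates do not converge to the solution. The bound on $\|T\|$ in Assumption 6 cannot be omitted.

## 5. Remarks

A safeguarded Schubert's method can converge superlinearly even though its matrices stay a fixed distance from the Jacobian. Under Assumption 6, it is enough that the error at the solution be removable by an elimination, which the method never carries out.

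The results give R-superlinear convergence, and we make no claim about Q-superlinear convergence. Example 4 shows that acyclicity cannot be omitted, but not that it is necessary for each individual problem. For the update (3) without safeguards, Theorem 12 assumes convergence and bounded matrices. Finally, the factor in (15) tends to zero very slowly when $m$ is large. We do not know whether it is sharp, or whether the rate of Theorem 13(ii) can be retained under a global line search.
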